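# The Consensus Time of Uniform Gossip on Finite-Dimensional Convex Metric Spaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the gossip algorithm of Matei, Somarakis and Baras, an agent replaces its state by a generalized convex combination of that state and the state of a random neighbor. For $n$ agents with complete connectivity and uniform parameters, the known convergence rate on a general convex metric space is of order $1/n$. We show that in this setting the dimension of the space can take the place of the number of agents. If the doubling dimension is at most $k$ and the weight $\lambda\in(0,1)$ is fixed, the mean square distance between agents decays at a rate of order at least $1/(k\log^4k)$, for every $n$ and every convex structure, continuous or not. For $\lambda=1/2$ and $n$ large in terms of $k$, we construct a convex structure on a convex subset of a normed space for which the algorithm needs time $k^{1-o(1)}$. Hence, for $\lambda=1/2$, the worst-case consensus time over all network sizes is $k^{1+o(1)}$.**

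***Index Terms*—Consensus, convex metric spaces, doubling dimension, gossip algorithms, rate of convergence.**

## I. Introduction

Gossip algorithms bring a group of agents to agreement through repeated interactions of random pairs. For real-valued states their speed is well understood; see Boyd *et al.* [6] and Aldous and Lanoue [1]. Matei and Baras [11] formulated the consensus problem on the convex metric spaces of Takahashi [15], where averaging is replaced by any operation along which all distance functions are convex. Matei, Somarakis and Baras [12] proved that randomized gossip reaches consensus on every such space. On the complete graph, with clock rate $\mu$ and weight $\lambda$, they obtained the rates $2(1-\lambda)\mu/(n-1)$ and $2(1-\lambda^2)\mu/(n-1)$ for the first two moments of the distances.

These rates vanish as the network grows, whereas on the real line the same algorithm, with $0<\lambda<1$, converges at a rate that does not. Better rates for nonlinear spaces have relied on curvature. Bellachehab and Jakubowicz [5], for example, analyze pairwise midpoint gossip through the CAT(0) inequality, which makes squared distances strongly convex. A convex structure offers no such inequality and need not even be continuous. The role of dimension has been studied for Euclidean algorithms in non-split networks. There the centroid algorithm on $\mathbb R^k$ contracts by the factor $k/(k+1)$ [7], and Függer and Nowak [8] gave algorithms with dimension-free rates.

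We ask whether a slowdown of order $n$ can occur in a convex metric space of fixed finite dimension, and if not, what replaces it. We answer this for complete connectivity and uniform parameters. For fixed $\lambda\in(0,1)$, the time needed to halve the mean square distance is at most of order $k\log^4k$, where $k$ is the doubling dimension. For $\lambda=1/2$ and sufficiently many agents, this is optimal up to a factor $k^{o(1)}$. To our knowledge, no rate independent of $n$ was previously known for this class of spaces.

The upper bound combines a covering argument with backward random walks, a standard tool for voter and averaging models [1], [10]. The lower bound uses a nonlinear convex structure on a subset of a normed space. Such structures appear in the work of Basso and Miesch [4] and Basso [2]. Formal iterated midpoints were used by Basso, Krifka and Soultanis [3] to build a non-compact convex hull, and our task is to realize formal midpoints in small dimension. The limit of many agents is described by random binary trees, as in McKean [13].

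Section II recalls the definitions, and Section III states the model and the results. Section IV studies the weights generated by the algorithm. Sections V and VI prove the upper and the lower bound, respectively.

*Basic Notations:* The transpose of a matrix $M$ is $M'$, and $M^{(2)}$ is the matrix of its squared entries. For a scalar $c$, the matrix $M-c$ has entries $M_{ij}-c$. We write $t_+=\max\{t,0\}$, $\mathbb 1_C$ for the indicator of a set $C$, and $\mathbf 1$ for a vector of ones.

## II. Convex Metric Spaces

*Definition 2.1 ([15]):* A *convex structure* on a metric space $(\mathcal X,d)$ is a map $\Psi:\mathcal X\times\mathcal X\times[0,1]\to\mathcal X$ such that
$$d(u,\Psi(x,y,\lambda))\le\lambda d(u,x)+(1-\lambda)d(u,y)\tag{1}$$
for all $u,x,y\in\mathcal X$ and $\lambda\in[0,1]$. The triple $(\mathcal X,d,\Psi)$ is a *convex metric space*.

*Definition 2.2 (cf. [9]):* A metric space has *doubling dimension at most $k$* if every closed ball can be covered by at most $2^k$ closed balls of half its radius.

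By comparison of volumes, a subset of an $m$-dimensional normed space has doubling dimension at most $m\log_25$.

## III. Problem Formulation and Main Results

### A. Randomized Gossip Algorithm

There are $n\ge2$ agents with states $x_i(t)\in\mathcal X$ and deterministic initial states. When the Poisson counter of agent $i$ increments, the agent selects another agent $l$ and sets
$$x_i(t^+)=\Psi(x_i(t),x_l(t),\lambda).$$
We work in the setting of [12, Section VI], excluding $\lambda=0$.

*Assumption 3.1:* The counters are independent and have a common rate $\mu$. The selections are independent and uniform among the other $n-1$ agents. All agents use the same $\lambda\in(0,1)$.

Disagreement is measured by
$$V(t)=\frac1{n(n-1)}\sum_{i\ne j}d(x_i(t),x_j(t))^2.$$

### B. Main Results

*Theorem 3.1:* Under Assumption 3.1, there is $c>0$, depending only on $\lambda$, with the following property. For every convex metric space of doubling dimension at most $k$, where $k\ge2$, every $n$ and all initial states,
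$$E\{V(t)\}\le2V(0)\exp\left(-\frac{c\,\mu t}{k\log^4k}\right),\qquad t\ge0.$$

*Theorem 3.2:* Let Assumption 3.1 hold with $\lambda=1/2$. There is an absolute constant $C$ such that the following holds for every sufficiently large $k$ and every $n\ge n_0(k)$. There exist a convex subset $\mathcal X$ of a finite-dimensional normed space, of doubling dimension at most $k$, a convex structure on $\mathcal X$, and initial states with $V(0)>0$, such that
$$E\{V(t)\}\ge0.9\,V(0)\qquad\text{whenever }\mu t\le k\,e^{-C(\log\log k)^2}.$$

The example in Theorem 3.2 depends on $n$ as well as on $k$, and its convex structure is not continuous.

Let $T(n,k)$ be the least time at which $E\{V(t)\}\le V(0)/2$ holds for all convex metric spaces of doubling dimension at most $k$ and all initial states. The two theorems give the following.

*Corollary 3.1:* Under Assumption 3.1 with $\lambda=1/2$,
$$\mu\sup_nT(n,k)=k^{1+o(1)}\qquad\text{as }k\to\infty.$$

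*Remark 3.1:* The bounds of [12] are best at $\lambda=0$, where an agent copies its neighbor [12, Remark 6.1]. For that choice, (3) below gives $E\{V(t)\}=V(0)e^{-2\mu t/(n-1)}$ exactly. Thus, in fixed dimension and for large $n$, every fixed $\lambda\in(0,1)$ gives a better rate than copying.

In the proofs we rescale time so that $\mu=1$.

## IV. Preliminary Results

In Sections IV and V, constants may depend on $\lambda$. Let $U_{il}$ be the identity matrix with row $i$ replaced by the row having $\lambda$ in position $i$ and $1-\lambda$ in position $l$. Starting from the identity, let $P(t)$ be multiplied on the left by $U_{il}$ whenever $i$ selects $l$. For each ordered pair this happens at rate $1/(n-1)$. Induction on (1) gives
$$d(u,x_i(t))\le\sum_aP_{ia}(t)\,d(u,x_a(0))\qquad\text{for all }u\in\mathcal X.\tag{2}$$

For a symmetric matrix $M$, put $M(t)=P(t)MP(t)'$ and
$$\langle M\rangle=\frac{\sum_{i\ne j}M_{ij}+\lambda^{-1}\operatorname{tr}M}{n(n-1)},\qquad \operatorname{var}M=\min_{c\in\mathbb R}\langle(M-c)^{(2)}\rangle.$$

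*Lemma 4.1:* We have $E\langle M(t)\rangle=\langle M\rangle$, $E\langle M(t)^{(2)}\rangle\le\langle M^{(2)}\rangle$, and
$$E\{\operatorname{var}M(t)\}\le e^{-\lambda^2(1-\lambda)t}\operatorname{var}M.$$

*Proof:* Let $\mathcal L$ be the generator of $M(t)$ and let $\Sigma=\sum_{i\ne j}M_{ij}$. When $i$ selects $l$, the entries $M_{ij}=M_{ji}$ with $j\ne i$ become $\lambda M_{ij}+(1-\lambda)M_{lj}$. The entry $M_{ii}$ becomes $\lambda^2M_{ii}+2\lambda(1-\lambda)M_{il}+(1-\lambda)^2M_{ll}$. Summing over $(i,l)$ gives
$$\mathcal L\Sigma=2(1-\lambda)\Big(\operatorname{tr}M-\frac{\Sigma}{n-1}\Big),\qquad\mathcal L\operatorname{tr}M=-\lambda\,\mathcal L\Sigma.\tag{3}$$
This proves the first assertion.

For $j\ne i$, the square of the new entry $(i,j)$ equals
$$[U_{il}M^{(2)}U_{il}']_{ij}-\lambda(1-\lambda)(M_{ij}-M_{lj})^2.$$
The square of the new entry $(i,i)$ is at most $[U_{il}M^{(2)}U_{il}']_{ii}$. Applying (3) to $M^{(2)}$, we obtain
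$$\mathcal L\langle M^{(2)}\rangle\le-\frac{2\lambda(1-\lambda)}{n(n-1)^2}\sum_j\sum_{i\ne j}\sum_l(M_{ij}-M_{lj})^2.$$
Let $m_j$ be the mean of column $j$ and $m$ the mean of all entries. The triple sum is at least $n\sum_{i,j}(M_{ij}-m_j)^2$. By symmetry, $m_j-m$ is the average over $i$ of $M_{ij}-m_i$. Therefore
$$\sum_{i,j}(M_{ij}-m)^2=\sum_{i,j}(M_{ij}-m_j)^2+n\sum_j(m_j-m)^2\le2\sum_{i,j}(M_{ij}-m_j)^2.$$
The left side is at least $\lambda n(n-1)\operatorname{var}M$. Hence $\mathcal L\langle M^{(2)}\rangle\le-\lambda^2(1-\lambda)\operatorname{var}M$, which proves the second assertion.

The updates fix constant matrices. Applying the last inequality to $M-c$, with the minimizing $c$, gives $\mathcal L\operatorname{var}M\le-\lambda^2(1-\lambda)\operatorname{var}M$. ■

*Corollary 4.1:* The following hold.

(a) $E\{V(t)\}\le V(0)e^{-2(1-\lambda)t/(n-1)}$, and $E\{V(t)\}$ is non-increasing.

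(b) There is $\rho(t)\ge0$, determined by the updates up to time $t$, such that $E\{\rho(t)^2\}\le V(0)$ and
$$E\Big\{\frac1{n(n-1)}\sum_{i\ne j}\big(d(x_i(t),x_j(t))-\rho(t)\big)_+^2\Big\}\le e^{-\lambda^2(1-\lambda)t}V(0).$$

(c) The column averages $W_a=n^{-1}\sum_iP_{ia}(t)$ satisfy $E\{\sum_aW_a^2\}\le1/(\lambda n)$.

*Proof:* Part (a) is essentially in [12]. It follows from (1), convexity of the square, and (3) applied to the current matrix of squared distances.

For (b), let $D$ be the initial distance matrix. Two applications of (2) give $d(x_i(t),x_j(t))\le D_{ij}(t)$. Let $\rho(t)$ be the minimizing constant in $\operatorname{var}D(t)$. It is a weighted mean of the entries, and $\rho(t)^2\le\langle D(t)^{(2)}\rangle$. Now use Lemma 4.1 and $\operatorname{var}D\le\langle D^{(2)}\rangle=V(0)$.

For (c), note that $\sum_aW_a^2=n^{-2}\sum_{i,j}[P(t)P(t)']_{ij}$, and apply Lemma 4.1 to the identity matrix. ■

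The next lemma finds a time at which an agent has many ancestors of substantial weight.

*Lemma 4.2:* There is $c_1>0$ such that the following holds for all small $p>0$. Put
$$s=\frac{\log(1/p)}{-\lambda\log\lambda-(1-\lambda)\log(1-\lambda)},\qquad\theta=\frac{c_1}{\sqrt s}.$$
If $n-1\ge s/(p\theta)$, then with probability at least $\theta$ a given row of $P(s)$ has at least $\lambda\theta/(2p)$ entries that are at least $p$.

*Proof:* Start a walker at agent $i$ at time $s$ and run it backward. At an update of the agent it occupies, it stays with probability $\lambda$ and otherwise jumps to the selected agent. Given the updates, its endpoint has distribution $P_{i\cdot}(s)$, and a path with $j'$ stays and $j$ jumps has probability $\Pi=\lambda^{j'}(1-\lambda)^j$. Unconditionally, $j'$ and $j$ are independent Poisson variables with means $\lambda s$ and $(1-\lambda)s$.

For each integer $j$ within $\sqrt s$ of $(1-\lambda)s$, there is an integer $j'=\lambda s+O(\sqrt s)$ for which $p\le\Pi<p/\lambda$. By Stirling's formula, each such pair has probability of order $1/s$. Hence $Pr(p\le\Pi<p/\lambda)\ge4\theta$ for a suitable $c_1$.

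Let $a$ be the endpoint of the walker. Then $P_{ia}(s)-\Pi$ is the conditional probability that a second walker, independent given the updates, reaches $a$ by a different path. This requires the walkers to separate and meet again. Separated walkers meet at rate $2(1-\lambda)/(n-1)$, so Markov's inequality gives
$$Pr(P_{ia}(s)-\Pi>p)\le\frac{2s}{(n-1)p}\le2\theta.$$
Consequently, the entries of row $i$ that lie in $[p,2p/\lambda]$ have expected sum at least $2\theta$. Their sum is at most one, so it is at least $\theta$ with probability at least $\theta$. ■

## V. Proof of Theorem 3.1

The idea is as follows. An agent is slightly closer than usual to each of its heavy ancestors, and these form a random sample of the population. There are too few small balls for the agent's position to reveal that sample. So the agent must be slightly closer than usual to almost everyone.

### A. The Covering Argument

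*Proposition 5.1:* There are $c_2>0$ and $k_0$ with the following property. Let $k\ge k_0$ and $p=c_2/(k\log^2k)$, take $s,\theta$ from Lemma 4.2, and put $\gamma=\theta p$. Suppose that $\mathcal X$ has doubling dimension at most $k$ and $n\ge k\log^4k$. Then, for all initial states $x_1,\dots,x_n$ and all $\rho\ge0$,
$$E\{V(s)\}\le\Big(1-\frac\gamma{10}\Big)\rho^2+\frac{4\Delta^2}{p^6},\qquad\Delta^2=\frac{\sum_{a\ne b}(d(x_a,x_b)-\rho)_+^2}{n(n-1)}.$$

*Proof:* If $\Delta\ge p^3\rho$, then $V(0)\le(\rho+\Delta)^2\le4\Delta^2/p^6$, and Corollary 4.1(a) suffices. Otherwise, rescale the metric so that $\rho=1$ and $\Delta<p^3$.

Write $P=P(s)$, $X_{ab}=(d(x_a,x_b)-1)_+$ and $Y=PXP'$. Let $I,I'$ be independent uniform agents, independent of the updates, and put $z=x_I(s)$. The joint law of rows $I,I'$ of $P$ is invariant under permutations of the columns. Since $X$ has zero diagonal, Jensen's inequality gives
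$$E\{Y_{II}\}\le p^3,\qquad E\{Y_{II'}^2\}\le p^6.\tag{4}$$

Choose $a_0$ with $n^{-1}\sum_bX_{a_0b}\le p^3$. By (2) and Markov's inequality, $z$ lies in the ball of radius $2$ about $x_{a_0}$, except with probability at most $p^3$. Cover this ball by at most $(32/p)^k$ sets $Q$ of diameter at most $p/4$. For each of them define the deterministic set
$$\mathcal A(Q)=\{a:\ d(x_a,y)\le1-3p/4\text{ for some }y\in Q\}.$$
Put $\nu=\lambda\theta/32$ and $m=\lambda\theta/(2p)$. Call $Q$ *thin* if $|\mathcal A(Q)|\le(1-\nu)n$, and call an index $a$ *heavy* if $P_{Ia}\ge p$.

Given its size, the set of heavy indices is uniformly distributed. Thus the probability that it has at least $m$ elements and lies in $\mathcal A(Q)$ for some thin $Q$ is at most
$$(32/p)^ke^{-\nu m}\le e^{-k\log k}.\tag{5}$$
Here $c_2$ is chosen small and then $k_0$ large, using that $\nu m$ is of order $k\log k/c_2$.

Lemma 4.2 applies for large $k$, because $s/(p\theta)=O(k\log^{7/2}k)$. By (4), $Pr(Y_{II}>p^2/4)\le4p$. By Corollary 4.1(c), $Pr(\sum_aW_a^2>1/(4\nu n))\le\theta/8$. So, with probability at least $\theta/2$, all of the following hold:

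- there are at least $m$ heavy indices, and the event bounded in (5) does not occur;
- $z$ belongs to one of the sets $Q$;
- $Y_{II}\le p^2/4$ and $\sum_aW_a^2\le1/(4\nu n)$.

On this event, every heavy $a$ satisfies $[PX]_{Ia}\le Y_{II}/p\le p/4$. Then (2) gives
$$d(z,x_a)\le1-P_{Ia}+[PX]_{Ia}\le1-3p/4.$$
All heavy indices therefore lie in $\mathcal A(Q)$, and so $Q$ is not thin. Moreover, $d(z,x_a)\le1-p/2$ for every $a\in\mathcal A(Q)$. By the Cauchy–Schwarz inequality, $\sum_{a\notin\mathcal A(Q)}W_a\le1/2$.

Now let $G=1+Y_{II'}-d(z,x_{I'}(s))$. By (2),
$$G\ge\sum_aP_{I'a}\big(1+[PX]_{Ia}-d(z,x_a)\big),$$
and every summand is nonnegative. On the event above, the average of this sum over $I'$ is at least $p/4$. Hence $E\{G\}\ge\gamma/8$. Since $0\le G\le1+Y_{II'}$, we have $d(z,x_{I'}(s))^2\le(1+Y_{II'})^2-G$. It follows that
$$\frac{n-1}nE\{V(s)\}\le(1+p^3)^2-\frac\gamma8.$$
Both $p^3$ and $1/n$ are $o(\gamma)$ as $k\to\infty$, so $E\{V(s)\}\le1-\gamma/10$. ■

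### B. Iteration

By adjusting $c$, we may assume $k\ge k_0$. If $n<k\log^4k$, Theorem 3.1 follows from Corollary 4.1(a).

Otherwise, define $t_1$ by $4p^{-6}e^{-\lambda^2(1-\lambda)t_1}=\gamma/20$. Apply Proposition 5.1 conditionally at time $t_1$, with $\rho=\rho(t_1)$. Corollary 4.1(b) yields
$$E\{V(t_1+s)\}\le(1-\gamma/20)V(0)$$
for all initial states. We have $t_1+s=O(\log k)$ and $1/\gamma=O(k\log^{5/2}k)$. The Markov property and the monotonicity of $E\{V(t)\}$ complete the proof. ■

## VI. Proof of Theorem 3.2

We add to the linear midpoint a correction that restores the separation lost in averaging. The correction encodes the recent history of the state, with less weight on older parts of that history. This lets many histories share the same coordinates without violating (1).

The notation of this section is independent of Section V. All asymptotics refer to an integer $h\to\infty$, with absolute constants. Put
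$$J=2\lceil6\log_2h\rceil,\quad A=h^5,\quad q=h^{50}2^h,\quad\delta=h^32^{-h},\quad\omega=h^{-4}.$$
For $J\le r\le h$, put
$$N_r=h^72^r,\qquad h_r=h+J-r,\qquad\kappa_J=1,\qquad\kappa_r=h^{-6}2^{J-r}\ \ (r>J).$$
We use the following Chernoff bound [14, Theorem 4.4]: a binomial variable $Z$ satisfies $Pr(Z\ge R)\le2^{-R}$ whenever $R\ge6E\{Z\}$.

### A. Labels and Codes

Let $\Gamma=\mathbb Z_q\times\mathbb Z_A^J$. We consider ordered binary trees whose nodes carry labels $g(v)=(\ell(v),o_1(v),\dots,o_J(v))\in\Gamma$. The nodes *below* $v$ include $v$, and $|w|$ denotes depth relative to the root under discussion. We write $[v]_t$ for the labeled tree below $v$, cut at depth $t$. Subtracting $g(v)$ from all its labels gives the *pattern* of $v$ to depth $t$.

For $0\le i\le J$, two nodes *agree to order $(r,i)$* if their labels have the same $\ell,o_1,\dots,o_i$, and their patterns coincide to depth $i$ when $i<J$, or to depth $r$ when $i=J$. If two nodes agree to order $(J,i)$ with $i\ge1$, their corresponding children agree to order $(J,i-1)$.

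*Lemma 6.1:* One can assign to each node $v$ and each $r$ subsets $C^r_0(v)\supset\dots\supset C^r_J(v)$ of $\Gamma$ with the following properties.

(a) $C_0^r(v)=(\ell(v)+\{0,\dots,N_r-1\})\times\mathbb Z_A^J$ and $|C_i^r(v)|=N_rA^{J-i}$. Adding $g\in\Gamma$ to all labels translates all these sets by $g$.

(b) If $v,w$ agree to order $(r,i)$, then $C_i^r(v)=C_i^r(w)$. If they do not, and $i\ge1$, then $|C_i^r(v)\cap C_J^r(w)|\le6N_r/A$.

*Proof:* For each $r$, each $i\ge1$ and each pattern of the relevant depth, choose an independent uniform word in $\mathbb Z_A^{N_r}$. For fixed $r$, let $c_i(v)$ be the word of the pattern of $v$. Let $C_i^r(v)$ consist of the points $(\ell(v)+j,s_1,\dots,s_J)$ with $0\le j<N_r$ and $s_t=o_t(v)+c_t(v)_j$ for all $t\le i$. This gives (a) and the first part of (b).

Compare two words after a fixed shift of positions and a fixed additive offset. Unless they belong to the same pattern and the shift is zero, the differences at the overlapping positions are independent and uniform. So the words coincide in more than $6N_r/A$ positions with probability at most $2^{-6h^22^r}$. For each $(r,i)$ there are $2^{O(h2^r)}$ comparisons. We can therefore fix words for which none of them fails.

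This proves (b) when the patterns or the values of $\ell$ differ. In the remaining case some $o_t$ with $t\le i$ differs, and the two sets are disjoint. ■

We call $C_0^r(v)$ the *$r$-block* of $v$.

### B. The Normed Space

Consider vectors $u=(u^r)_{J\le r\le h}$ with *sheets* $u^r\in\mathbb R^\Gamma$. Let $e_v$ be the vector whose sheet $r$ is the uniform probability vector on $C_J^r(v)$. For a labeled tree $\beta$ of depth $h$, let $\phi_\beta$ be the linear functional whose coefficients in sheet $r$ are
$$\kappa_r\sum_{b\in\beta,\ |b|\le h_r}2^{-|b|}\,\mathbb 1_{C^r_{(J-|b|)_+}(b)}.\tag{6}$$
The sum of these coefficients does not depend on $\beta$. We abbreviate $\phi_{[v]_h}$ to $\phi_v$.

Call $\beta$ *regular* if both of the following hold:

- the $J$-blocks of its nodes of depth at most $J$ are pairwise disjoint;
- for each $r$ and each $t\le h_r$, no point lies in more than $3h$ of the $r$-blocks of its nodes of depth $t$.

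The coefficients (6) of a regular tree are at most $6h\kappa_r$.

Put $\operatorname{osc}u=\max_r\min_c\|u^r-c\mathbf 1\|_1$, and define the norm
$$\|u\|=\max\Big\{\max_{\beta\text{ regular}}|\phi_\beta(u)|,\ \frac{\operatorname{osc}u}{20h},\ 4^{-h}\|u\|_1\Big\}.\tag{7}$$
Let $\mathcal K$ be the convex set of all $u\ge0$ each of whose sheets has the form $c\mathbf 1+u^+-u^-$, where
$$0\le c|\Gamma|\le2^{h+1},\qquad u^\pm\ge0,\qquad\|u^+\|_1\le3h,\qquad\|u^-\|_1\le2^{-h}.$$
On $\mathcal K$ we have $\operatorname{osc}\le4h$. On differences of points of $\mathcal K$, the last two terms of (7) are at most $0.4$.

Let $\hat\phi_\beta$ be the part of (6) with $r=J$ and $|b|<J/2$. For regular $\beta$,
$$\phi_\beta(u)=\hat\phi_\beta(u)+O(\omega),\qquad u\in\mathcal K.\tag{8}$$
Indeed, the largest omitted coefficients of the sheets sum to $O(h2^{-J/2}+h\cdot h^{-6})=O(h^{-5})$, which controls $u^\pm$. The constant parts contribute at most $\sum_r\kappa_r(h+1)N_r2^{h+1}/q=O(\omega)$ to the whole of $\phi_\beta(u)$.

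### C. The States

A *term* is either an agent index, called a *leaf*, or an ordered pair $z=(x,y)$ of terms with no common leaf. For each $n$ there are finitely many terms. We view a term as a binary tree. Below each leaf we attach an infinite binary tree of *virtual* nodes, the same in all terms containing that leaf.

Each node $v$ will receive a label and an amplitude $a(v)\ge0$. These determine
$$\xi_v=\sum_{w\text{ below }v}2^{-|w|}a(w)e_w,\qquad S(v)=\sum_{w\text{ below }v}4^{-|w|}a(w).$$
For $z=(x,y)$ we thus have
$$\xi_z=\tfrac12(\xi_x+\xi_y)+a(z)e_z,\qquad S(z)=a(z)+\tfrac14(S(x)+S(y)).$$

Leaves and virtual nodes get independent uniform labels. Their amplitudes are $1/2$ down to depth $h$ below the leaf, and $0$ further down.

The label of $z=(x,y)$ is chosen uniformly, with fresh randomness, subject to one restriction: for each $r$, the $r$-block of $z$ avoids the $r$-blocks of all nodes at depths $1,\dots,h_r+1$ below $z$. This excludes at most $\sum_r2^{h_r+3}N_r<q$ values of $\ell$. It ensures that
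$$\phi_x(e_z)=\phi_y(e_z)=0,\qquad\phi_z(e_z)=\sum_r\kappa_r=1+O(\omega).\tag{9}$$

Call $z=(x,y)$ *good* if the following hold.

- (G1) The $J$-blocks of its nodes of depth at most $J+1$ are pairwise disjoint.
- (G2) For each $r$ and $t\le5h$, no point lies in more than $3h\max\{1,2^{t-h_r-1}\}$ of the $r$-blocks of its nodes of depth $t$.
- (G3) For $v\in\{x,y\}$, consider the average of $\xi_w$ over the nodes $w$ at depth $5h$ below $v$. Each of its sheets is within $\ell_1$-distance $2^{-h}$ of a nonnegative constant vector of mass at most $2^{h+1}$.

If $z$ is good, then $[x]_h$, $[y]_h$ and $[z]_h$ are regular.

Finally, each term receives a *strength* $\sigma\in[0,1]$. Leaves are *active* and have $\sigma=1-\delta$. A term $z=(x,y)$ is *active* if it is good and $\max\{\sigma(x),\sigma(y)\}\ge0.9$. In that case we put
$$\bar\sigma=\tfrac12(\sigma(x)+\sigma(y)),\qquad\sigma(z)=\bar\sigma-\delta,$$
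and define $a(z)$ by the equation $\phi_z(\xi_z)=\sigma(z)$. For inactive terms we put $a(z)=\sigma(z)=0$. Lemma 6.3 will show that the amplitudes are indeed nonnegative.

A *match* between $\beta$ and $v$ is a pair $(b,w)$, with $b\in\beta$ and $w$ below $v$, such that $|b|,|w|<J/2$ and the two nodes agree to order $(J,J-|b|)$. It is a *top match* if it does not consist of corresponding children of another match.

*Lemma 6.2:* Let $z=(x,y)$ be good, with all amplitudes below $z$ in $[0,0.51]$. Let $v\in\{x,y,z\}$ and let $\beta$ be regular. Then $\xi_v\in\mathcal K$ and
$$\phi_\beta(\xi_v)=\sum_{\text{matches}}2^{-|b|-|w|}a(w)+O(\omega)\le\sum_{\text{top matches}}2^{-|b|-|w|}S(w)+O(\omega).\tag{10}$$
For two distinct top matches, neither node $b$ lies below the other, and the same holds for the nodes $w$.

*Proof:* Membership in $\mathcal K$ follows from (G3). By (8), we may replace $\phi_\beta$ by $\hat\phi_\beta$. The part of $\xi_v$ described in (G3) contributes $O(\omega)$. By (G2), the remaining nodes of depth at least $J/2$ put mass $O(h2^{-J/2}+h^22^{-h})$ on any $J$-block, so they contribute $O(Jh^{-5})$. Unmatched pairs of smaller depths contribute $O(J^2/A)$, by Lemma 6.1. This proves the equality. The inequality follows by grouping matches under top matches.

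Suppose that $(b,w)$ and $(b',w')$ are matches, with $b'$ below $b$. The path from $b$ to $b'$, followed from $w$, ends at a node $w''$ of depth at most $J$ with $\ell(w'')=\ell(b')=\ell(w')$. By (G1), $w''=w'$. Hence $(b',w')$ either equals $(b,w)$ or is not a top match. The case of $w'$ below $w$ is the same, using the regularity of $\beta$. ■

*Lemma 6.3:* Every node has $\xi_v\in\mathcal K$ and $S(v)\le1+O(\omega)$. Every term has $\phi_v(\xi_v)\ge\sigma(v)$. Active terms satisfy $0.09\le a(v)\le0.51$ and $S(v)=\sigma(v)+O(\omega)$. Inactive terms satisfy $S(v)\le\frac12+O(\omega)$.

*Proof:* The claims are immediate for virtual nodes and leaves. For a leaf, note that $\phi_v(\xi_v)\ge S(v)=1-2^{-h-1}$. They pass to an inactive term by the recursions for $\xi$ and $S$.

Let $z=(x,y)$ be active. Apply Lemma 6.2 with $\beta=[z]_h$, temporarily setting $a(z)=0$. By (G1) the only matches are the pairs $(w,w)$, so
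$$\phi_z\big(\tfrac12(\xi_x+\xi_y)\big)=\tfrac14(S(x)+S(y))+O(\omega).$$
With (9), this gives $S(z)=\sigma(z)+O(\omega)$. The constant here uses only the bound $0.51$ on earlier amplitudes, so errors do not accumulate in the induction. Moreover,
$$a(z)=\sum_{v\in\{x,y\}}\big(\tfrac12\sigma(v)-\tfrac14S(v)\big)+O(\omega).$$
Up to $O(\omega)$, a summand equals $\sigma(v)/4$ if $v$ is active, and lies in $[-1/8,0]$ otherwise. One of the two strengths is at least $0.9$. Hence $0.1-O(\omega)\le a(z)\le0.5+O(\omega)$, and Lemma 6.2 gives $\xi_z\in\mathcal K$. ■

The next lemma shows that a tree which nearly equals the history of $v$ gives a strictly smaller value on $\xi_v$ than the true history.

*Lemma 6.4:* Let $z=(x,y)$ and $v\in\{x,y,z\}$ be active. Suppose that a regular $\beta$ first differs from $[v]_h$ at a depth $R>J$. Put $\kappa=\sum_{r\ge R}\kappa_r$. Write $f=\phi_v-\phi_\beta=f_0+f_1$, where $f_0$ is the difference of the root terms in (6). Then, for all vectors $u$,
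$$|f_0(u)|\le\kappa\operatorname{osc}u,\qquad|f_1(u)|\le O(h^{-5})\,\kappa\operatorname{osc}u.$$
Furthermore, $f(\xi_v)\ge(a(v)-o(1))\kappa$. If $\{v,v'\}=\{x,y\}$, then $f(\xi_{v'})=o(\kappa)$.

*Proof:* Both $f_0$ and $f_1$ have coefficient sum zero in each sheet. The root terms differ only in sheets $r\ge R$, which gives the first bound. The other terms differ only at depths at least $R$. Thus the coefficients of $f_1$ in sheet $r$ have absolute value at most $6h2^{-R}\kappa_r$. Since $\kappa\ge h^62^{-R}$, the second bound follows.

By Lemma 6.1, $f_0(e_v)\ge(1-6/A)\kappa$. Consider the other nodes $w$ of depth at most $5h$ in $z$, weighted by $2^{-|w|}$. Those with $\ell(w)\ne\ell(v)$ have $|f_0(e_w)|\le6\kappa/A$ and total weight $O(h)$. Those with $\ell(w)=\ell(v)$ have total weight $o(1)$, by (G1) and (G2). The averages in (G3) contribute $O(2^{-h}\kappa)$. Finally, $f_1=o(\kappa)$ on $\mathcal K$. ■

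### D. The Convex Structure

*Proposition 6.1:* For every term $z=(x,y)$ and every $u\in\mathcal K$,
$$\|u-\xi_z\|\le F:=\tfrac12\|u-\xi_x\|+\tfrac12\|u-\xi_y\|.$$

*Proof:* Put $m=(\xi_x+\xi_y)/2$. If $z$ is inactive, then $\xi_z=m$ and the claim is clear. Let $z$ be active, and put $\psi=(\phi_x+\phi_y)/2$. By (G1) and (10), $\phi_x(\xi_y)$ and $\phi_y(\xi_x)$ are $O(\omega)$. Hence
$$\|\xi_x-\xi_y\|\ge\max\{\sigma(x),\sigma(y)\}-O(\omega).\tag{11}$$
We therefore have three lower bounds:
$$F\ge\|u-m\|,\qquad F\ge\bar\sigma-\psi(u),\qquad F\ge0.44.\tag{12}$$
The third handles the last two terms of (7). Since $\xi_z\ge m$, the first gives $\phi_\beta(u-\xi_z)\le F$ for regular $\beta$. It remains to prove that
$$\phi_\beta(\xi_z-u)\le F\qquad\text{for all regular }\beta.\tag{13}$$

We begin with an auxiliary inequality. Let $\phi$ be $\phi_z$, or any functional obtained from it by replacing the root sets in (6) with sets of the same sizes. Then
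$$\phi(u)\ge\psi(u)-\delta.\tag{14}$$
To see this, fix a sheet $r$. Each node at depth $1,\dots,h_r$ below $z$ has the same weight in $\phi$ as in $\psi$, and its set in $\phi$ contains its set in $\psi$. By (G2) at depth $h_r+1$, the coefficients of $\psi-\phi$ are therefore at most $3h\kappa_r2^{-h_r-1}$. They are also at least $-O(h)\kappa_r$, and they sum to zero. Since $\sum_r\kappa_r2^{-h_r}\le2^{1-h}$, the definition of $\mathcal K$ gives $(\psi-\phi)(u)\le O(h^22^{-h})\le\delta$.

We now prove (13) by distinguishing cases according to the top matches between $\beta$ and $z$.

*Case 1: the root of $\beta$ matches $z$.* Then $\beta$ and $[z]_h$ coincide to depth $J$. If they are equal, (14) gives $\phi_\beta(\xi_z-u)\le\bar\sigma-\psi(u)\le F$. Otherwise, apply Lemma 6.4 with $v=z$, and (14) with $\phi=\phi_z-f_0$. They give
$$\phi_\beta(\xi_z)\le\sigma(z)-0.08\kappa,\qquad\phi_\beta(u)\ge\psi(u)-\delta-o(\kappa),$$
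and the same conclusion follows.

*Case 2: a node $b$ of depth $t\ge1$ matches $z$.* This is the only top match, so $\phi_\beta(\xi_z)\le2^{-t}\bar\sigma+O(\omega)$. Each set in $\hat\phi_x$ or $\hat\phi_y$ is contained in the set of the corresponding node below $b$. By (8), $\phi_\beta(u)\ge2^{-t}\psi(u)-O(\omega)$. Then (12) gives
$$\phi_\beta(\xi_z-u)\le F/2+O(\omega)\le F.$$

*Case 3: the root of $\beta$ matches an active child of $z$,* say $x$. By (9),
$$\phi_x(\xi_z-u)=\phi_x(m-u)\le F.\tag{15}$$
So we may assume $\beta\ne[x]_h$. The two trees coincide to depth $J$, and thus $\hat\phi_\beta=\hat\phi_x$. By (8), both $\phi_\beta(\xi_y)$ and $\phi_\beta(e_z)$ are $O(\omega)$. If $\|u-\xi_y\|\ge h^{-2}$, it follows that
$$\phi_\beta(\xi_z-u)\le\tfrac12\phi_\beta(\xi_x-u)+O(\omega)\le F.$$
Otherwise $\operatorname{osc}(u-\xi_y)\le20/h$. Apply Lemma 6.4 with $v=x$. We have $f_0(e_z)=0$, because $f_0$ is supported on the blocks of $x$. Therefore
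$$f(\xi_z-u)=\tfrac12f(\xi_x)-\tfrac12f(\xi_y)+f(\xi_y-u)+a(z)f(e_z)\ge\big(\tfrac12a(x)-o(1)\big)\kappa\ge0.$$
Together with (15), this gives (13).

*Case 4: there are two top matches with $|b|=|w|=1$.* By (10) and Lemma 6.3,
$$\phi_\beta(\xi_z)\le\tfrac14(S(x)+S(y))+O(\omega)\le\bar\sigma-0.09+O(\omega).$$
The inclusions used in Case 2 give $\phi_\beta(u)\ge\psi(u)-O(\omega)$. Now (13) follows from (12).

*Case 5: none of the above.* Suppose first that the root of $\beta$ matches a node $w$. Then $w$ is an inactive child of $z$ or has depth at least two, so (10) gives $\phi_\beta(\xi_z)\le\frac14+O(\omega)$.

Otherwise all top matches have $|b|,|w|\ge1$, and at most one has $|b|=|w|=1$. The others satisfy
$$2^{-|b|-|w|}\le\tfrac16\big(2^{-|b|}+2^{-|w|}\big).$$
By Lemma 6.2, each of the sums $\sum2^{-|b|}$ and $\sum2^{-|w|}$ over top matches is at most one. Hence
$$\phi_\beta(\xi_z)\le\max\{\tfrac13,\tfrac14+\tfrac16\}+O(\omega).$$
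In both situations $\phi_\beta(\xi_z)<0.44$. Since $\phi_\beta(u)\ge0$, (13) holds. ■

Different terms might have the same vector $\xi$, so we add two coordinates. Give the leaves rationally independent numbers $\zeta_i\in[0,1]$, and set $\zeta_{(x,y)}=(\zeta_x+\zeta_y)/2$. Let $2\epsilon$ be the minimum of $|\zeta_x-\zeta_y|$ over all terms $(x,y)$. It is positive, since $x$ and $y$ have no common leaf. Give the terms distinct numbers $\tau_v\in[0,\epsilon]$.

Let $\mathcal X=\mathcal K\times[0,1]\times[0,\epsilon]$, with the maximum of the three distances, and put $p_v=(\xi_v,\zeta_v,\tau_v)$. Define
$$\Psi(p_x,p_y,\tfrac12)=p_{(x,y)}\qquad\text{for every term }(x,y),$$
and let $\Psi$ be the linear convex combination in all other cases. The points $p_v$ are distinct, so $\Psi$ is well defined.

Inequality (1) holds in the first factor by Proposition 6.1, and in the second by linearity. It holds in the third because $\epsilon\le d(p_x,p_y)/2$. Thus $(\mathcal X,d,\Psi)$ is a convex metric space for every outcome of the labels. It lies in a normed space of dimension at most
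$$h|\Gamma|+2=2^{h+O(\log^2h)}.\tag{16}$$

### E. The Gossip Algorithm on This Space

*Lemma 6.5:* A term $(x,y)$ of height at most $2^h$, not counting virtual nodes, is good with probability $1-o(2^{-h})$.

*Proof:* Consider nodes of the term none of which lies below another. The labeled trees and amplitudes below them are independent. Adding a fixed element of $\Gamma$ to all labels preserves their law, preserves the amplitudes, and translates the vectors $\xi_w$. So each label is uniform, and each sheet of $E\{\xi_w\}$ is constant.

Two blocks in (G1) are either independent or disjoint by construction. Thus (G1) fails with probability $O(4^JN_J/q)=o(2^{-h})$.

Each count in (G2) is binomial, with mean $2^tN_r/q\le2^{t-h_r-1}$. By the Chernoff bound, (G2) fails with probability $O(h^2q2^{-3h})$.

For (G3), subtract from each sheet of each $\xi_w$ the mean of its coordinates. For a fixed sheet this gives $2^{5h}$ independent centered vectors of Euclidean norm at most $4h$. The squared $\ell_1$-norm of their average has expectation at most $16h^2|\Gamma|2^{-5h}$. So that norm exceeds $2^{-h}$ with probability at most $2^{-2h+o(h)}$. The mass of each sheet is at most $0.51(2^h+h+1)\le2^{h+1}$. ■

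Let $\mathcal T_t$ be the random binary tree obtained from one leaf by letting every leaf split at rate one for time $t$. The law of the strength of a term depends only on its underlying tree. We may therefore define $B_t=1-\sigma(\mathcal T_t)$ and $Z(t)=E\{B_t^2\}$. Let $z_t$ be the pair of two independent copies of $\mathcal T_t$. Conditioning on the first split gives
$$\dot Z(t)=-Z(t)+E\{(1-\sigma(z_t))^2\},\qquad Z(0)=\delta^2.$$

Let $t\le T:=2^h/h^4$. The tree $\mathcal T_t$ reaches height $N$ with probability at most $(2t)^N/N!$. Taking $N=2^h$ and using Lemma 6.5, we see that $z_t$ is good with probability at least $1-\delta$. It is therefore inactive with probability at most $\delta+\pi_t^2$, where $\pi_t=Pr(B_t>0.1)$.

When $z_t$ is active, $1-\sigma(z_t)$ is $\delta$ plus the mean of the two independent copies of $B_t$. That mean has second moment $Z(t)-\frac12\operatorname{Var}B_t$. Hence
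$$\dot Z(t)\le-\tfrac12\operatorname{Var}B_t+4\delta+\pi_t^2.$$
As long as $Z(t)\le10^{-6}$, we have $E\{B_t\}\le10^{-3}$. The inequalities of Markov and Chebyshev then give $\pi_t\le10^{-4}$ and $\pi_t\le103\operatorname{Var}B_t$, so $\dot Z(t)\le4\delta$. Since $\delta T=1/h$, we conclude that $Z(T)\le5/h$. With probability $1-o(1)$, therefore, $z_T$ is active and both its children have strength at least $0.99$.

Now run the algorithm from $x_i(0)=p_i$, with counters and selections independent of the labels. Trace the histories of two distinct agents backward from time $T$. Until an agent already being traced is selected, the two histories grow as independent copies of $\mathcal T_T$. For fixed $h$, the probability of such a selection tends to zero as $n\to\infty$.

If there is no such selection, the histories form a term $(x,y)$, and the two states at time $T$ are $p_x$ and $p_y$. By (11), for large $h$ and $n\ge n_0(h)$,
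$$E\{V(T)\}\ge0.95,$$
where the expectation includes the labels.

If a pair of leaves $(i,j)$ is good, (10) gives $0\le\phi_\beta(\xi_i),\phi_\beta(\xi_j)\le1+O(\omega)$ for every regular $\beta$. In that case $d(p_i,p_j)\le1+O(\omega)$. In all cases $d(p_i,p_j)=O(h^2)$. By Lemma 6.5, $E\{V(0)\}\le1+o(1)$.

Some fixed outcome of the labels therefore satisfies $E\{V(T)\}\ge0.9V(0)$, with the expectation now over the algorithm alone. Also $V(0)>0$, because the $p_i$ are distinct. By Corollary 4.1(a), the inequality holds at all earlier times.

Given $k$, choose the largest $h$ for which $\log_25$ times the bound (16) is at most $k$. Then $\mathcal X$ has doubling dimension at most $k$, and $T\ge ke^{-C(\log\log k)^2}$. This proves Theorem 3.2. ■

## VII. Conclusions

Under complete connectivity, uniform counters and a fixed weight in $(0,1)$, finite doubling dimension is enough for gossip on a convex metric space to converge at a rate independent of the number of agents. For the weight $1/2$, the worst-case consensus time over all network sizes is linear in the dimension, up to a factor $k^{o(1)}$. We have not determined this factor, and we have not treated other communication graphs. We also do not know whether the lower bound can be attained by a continuous convex structure.
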